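\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\smax}{smax}
\DeclareMathOperator{\Comp}{Comp}

\begin{document}

\title[Stiff gradient flows via energy and momentum]
{Stiff Semiconvex Gradient Flows of Any Smoothness: Tight Deterministic Complexity via Energy and Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many evaluations of an objective and its derivatives are needed to follow its gradient flow, for every order of smoothness. Suppose that $f+\|\cdot\|^2/(2\tau)$ is convex, that $\nabla f$ is H\"older smooth of order $q>0$ with constant $L$, and that the initial gradient has norm at most $G$. Let $N=L\tau^qG^{q-1}\ge1$. For small $\eps$ and unrestricted dimension, the deterministic complexity of computing the flow at time $\tau$ within distance $\eps G\tau$ is
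\[
(N/\eps)^{2/(3q+1)}+\min\{1/\eps,\ (N/\eps)^{1/q}\},
\]
up to factors depending only on $q$. For $q>1$ no bound on the Hessian is assumed. For $q=2$, the setting of linearly implicit schemes, the leading term for stiff problems is $(N/\eps)^{2/7}$. In the stiff range the bound is attained by a new scheme with energy and momentum, and randomization cannot improve it. For convex $f$ and $q>1$ this scheme is energy stable for every step size. All lower bounds hold for convex objectives.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The gradient flow
\begin{equation}\label{flow}
\dot u=-\nabla f(u),\qquad u(0)=\theta_0,
\end{equation}
is the basic model of gradient-based training and of many dissipative physical systems. Its trajectory is often of interest in its own right, for instance because it determines which solution a training method selects. The flow is usually stiff. Explicit Euler steps must then be very short, while implicit steps require the solution of nonlinear systems.

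Energy-based schemes were designed to avoid both costs. The invariant energy quadratization (IEQ) method \cite{Y16} and the scalar auxiliary variable (SAV) method \cite{SXY18} solve only linear equations and dissipate a modified energy for every step size. Liu and Tian brought this idea to optimization with AEGD \cite{LT20}, and added momentum to it in AEGDM \cite{LT22}. They sought a method that tolerates any learning rate, converges quickly, and keeps the generalization behavior of non-adaptive gradient methods.

Stability of a modified energy does not say how far a scheme has advanced along \eqref{flow}, or whether it has stayed near the trajectory. The classical complexity theory of initial value problems \cite{K84} does not settle this either, since it concerns the limit of small steps for a fixed right-hand side. This leads to the following question.

\smallskip
{\bf How long can the steps of an explicit or linearly implicit scheme be if it is to remain accurate on a stiff nonlinear gradient flow, and can an energy stable scheme reach that limit?}
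\smallskip

We answer this question for semiconvex objectives whose gradient has any H\"older order $q>0$. We allow schemes to use derivatives of $f$ up to order $\lceil q\rceil$ and any amount of linear algebra, and we count evaluations of $f$ and these derivatives. Stiffness is measured by the dimensionless number $N=L\tau^qG^{q-1}$, and $\eps$ is the error relative to $G\tau$; see Assumption~\ref{asp}. Our contributions are the following.
\begin{itemize}
\item We construct a scheme with energy and momentum whose error bound does not depend on the smoothness of $f$, provided each step passes a test of fixed relative accuracy. For convex $f$ and $q>1$ it is energy stable for every step size.
\item We show that the scheme needs $O((N/\eps)^{2/(3q+1)}+1/\eps)$ evaluations, with no logarithmic factor.
\item We prove that in high dimension the first term is necessary whenever it exceeds a constant multiple of the second. This holds for randomized algorithms with any local information about $f$. In particular, no scheme that makes a bounded number of local queries per step is accurate uniformly in the stiffness.
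\item We obtain the deterministic complexity, up to constants, for all $q>0$, $N\ge1$ and small $\eps$. For $q>1$ it has three ranges. In the middle range no deterministic method does better than first order, even with exact implicit Euler solves.
\end{itemize}
For example, for a Lipschitz Hessian ($q=2$) the number of evaluations is of order
\[
\begin{cases}
(N/\eps)^{2/7}, & N^{-2/5}\le \eps\le\eps_0,\\
1/\eps, & N^{-1}\le\eps\le N^{-2/5},\\
(N/\eps)^{1/2}, & \eps\le N^{-1}.
\end{cases}
\]
The last line is the classical cost of a second-order method.

Our main concern is $q\neq1$, where the Hessian need not be bounded. For $q>1$ an arbitrarily small position error can then change $f$ by an arbitrarily large amount, and the hard instances must be smooth to high order with constants independent of the dimension.

\subsection{Further related work}
Relaxing an auxiliary energy towards the true energy was proposed for SAV schemes in \cite{JZZ22}, and general energy functions for AEGD are studied in \cite{FL25}. Our energy variable is the value of an averaged tangent plane, as in aggregate subgradient methods \cite{Ki83}. We treat the concave part of $f$ by convex splitting \cite{E98}. Three further lines of work are close to ours.

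The first is the numerical analysis of stiff flows. The implicit Euler method has first-order error on convex gradient flows, uniformly in the stiffness \cite{R96,NSV00}, but these estimates do not count the work inside a step. Exponential Rosenbrock methods \cite{HOS09} integrate a local linearization exactly. Order reduction for particular stiff solvers goes back to \cite{PR74}. Chebyshev methods for gradient flows are analyzed in \cite{EVVZ} for quadratic objectives and their small perturbations. Gradient descent and momentum methods are compared with \eqref{flow} in \cite{EC21,KS21}, with bounds that depend on the Lipschitz constant of the gradient.

The second is accelerated convex minimization, where the exponent $2/(3q+1)$ is known for H\"older gradients \cite{NY83,N15} and for Lipschitz derivatives of higher order \cite{MS13,ASS19,KG22,CHJJS22}. These results concern function values and do not control the trajectory. We borrow the relative error test and the hyperplane projection of \cite{SS99a,SS99b,MS13}, and the additive slack of \cite{N15}. From \cite{KG22} we take the idea of fixing the outer parameters in advance and bounding the total length of the inner loops.

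The third is oracle lower bounds. Our hard functions contain a smoothed maximum as in \cite{NY83,GN15}, or a chain as in \cite{ASS19}, hidden by a random rotation as in \cite{WS16}. The new ingredient is a gate that opens many such blocks one after another along the trajectory, preserves convexity and smoothness, and prevents a query from exploring two blocks at once. The bound for small $\eps$ uses the classical bump argument of information-based complexity, as in \cite{K84}.

\subsection{Organization}
Section~\ref{sec:review} recalls AEGDM and fixes the computational model. Section~\ref{sec:alg} describes the scheme. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their limits. The proofs are in Appendices~\ref{app:aux}--\ref{app:comp}.

\subsection{Notation}
We write $[m]=\{1,\dots,m\}$ and $x_+=\max\{x,0\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced norm of multilinear forms. Constants $c,C,c_1,C_1,\dots$ are positive and depend only on $q$, and $\asymp$ means equality up to such constants.

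\section{Review of AEGDM and the computational model}\label{sec:review}

Let $F=\sqrt{f+c_0}$, where the constant $c_0$ makes the radicand positive. AEGD discretizes the system $\dot\theta=-2r\nabla F(\theta)$, $\dot r=\nabla F(\theta)\cdot\dot\theta$, which reduces to \eqref{flow} when $r=F(\theta)$. With momentum $\mu$, and with products and quotients taken coordinatewise, the deterministic AEGDM update \cite{LT22} is
\begin{gather*}
m_{t+1}=\mu m_t+\nabla F(\theta_t),\qquad
r_{t+1}=\frac{r_t}{1+2\eta\,\nabla F(\theta_t)^2},\\
\theta_{t+1}=\theta_t-2\eta r_{t+1}m_{t+1}.
\end{gather*}
The energy $r_t$ is nonincreasing for every $\eta>0$. It also multiplies the step, so stability may be obtained at the price of progress. The rates in \cite{LT22} depend on $r_T$ for this reason.

To measure progress we fix a time $\tau$ and ask for $u(\tau)$. For $q>0$ put $p=\lceil q\rceil$ and $\nu=q+1-p\in(0,1]$.

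\begin{assumption}\label{asp}
The function $f:\R^n\to\R$ is of class $C^p$ and satisfies the following.
\begin{enumerate}[label=\arabic*.]
\item {\bf Smoothness:} $\|D^pf(x)-D^pf(y)\|\le L\|x-y\|^{\nu}$ for all $x,y$.
\item {\bf Semiconvexity:} $f+\frac1{2\tau}\|\cdot\|^2$ is convex.
\item {\bf Initial slope:} $\|\nabla f(\theta_0)\|\le G$.
\end{enumerate}
\end{assumption}

Thus $q=1$ means a Lipschitz gradient and $q=2$ a Lipschitz Hessian. For $q>1$, adding a convex quadratic to $f$ does not change $L$. Rescaling the argument and the values of $f$ reduces the problem to $G=\tau=1$ and $L=N$, where
\[
N=L\tau^qG^{q-1}.
\]

An \emph{evaluation} returns $f,Df,\dots,D^pf$ at one point. All other computation is free. We denote by $\Comp_q(N,\eps)$ the least $K$ with the following property. In every dimension there is a deterministic algorithm that knows $q,L,G,\tau$, makes at most $K$ evaluations, and returns a point within $\eps G\tau$ of $u(\tau)$ for every $f$ satisfying Assumption~\ref{asp}.

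Our lower bounds allow any \emph{local query}, meaning one whose answer depends only on the restriction of $f$ to an arbitrarily small neighborhood of the query point. A step of AEGD or AEGDM makes one local query. So does a linearly implicit step that uses the gradient and Hessian at one point.

\section{The proposed algorithm}\label{sec:alg}

To explain the construction, let $f$ be convex and consider
\[
\dot\theta=-m,\qquad \eta\dot m=\nabla f(\theta)-m,\qquad
\dot r=m\cdot\dot\theta+\frac{f(\theta)-r}{\eta},
\]
with $m(0)=\nabla f(\theta_0)$ and $r(0)=f(\theta_0)$. The energy follows a chain rule as in AEGD, and it relaxes to $f$ at the same rate at which the momentum relaxes to $\nabla f$. As a result the affine function $r+m\cdot(x-\theta)$ is an average of tangent planes, so $r\le f(\theta)$. A direct calculation gives
\[
\frac{d}{ds}\Big(f(\theta)-r+\frac\eta2\|m\|^2\Big)=-\frac{f(\theta)-r}{\eta}.
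\]
Hence the time integral of the gap $f(\theta)-r$ is at most $\eta^2G^2/2$, however stiff $f$ is. This integral controls the squared distance to \eqref{flow}.

We now discretize. Let $\rho\ge0$ be such that $\phi=f+\frac\rho2\|\cdot\|^2$ is convex. Choose a time step $h>0$ and a relaxation time $\eta\ge2h$, and set
\[
\beta=h/\eta,\qquad \alpha=h\beta .
\]
The momentum coefficient is $1-\beta$. From a predicted point $y_t$, an implicit step would solve $x=y_t-\alpha(\nabla\phi(x)-m_t)$. We require only a point $x_{t+1}$ and a tangent plane $\lambda_t$ of $\phi$, with slope $g_t$, for which
\[
\zeta_t=x_{t+1}-y_t+\alpha(g_t-m_t),\qquad A_t=\phi(x_{t+1})-\lambda_t(x_{t+1})\ge0
\]
pass the test
\begin{equation}\label{test}
\|\zeta_t\|\le\frac{\alpha}{32}\|g_t-m_t\|,\qquad
A_t\le\frac{\alpha}{32}\|g_t-m_t\|^2+\delta .
\end{equation}
Here $\delta\ge0$ is a slack parameter.

\begin{algorithm}
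\caption{Gradient flow scheme with energy and momentum}\label{alg}
\begin{algorithmic}[1]
\Require $\theta_0$, $\rho\ge0$, $\eta\ge2h>0$, $\delta\ge0$, $T$
\State $x_0=\theta_0$, $m_0=\nabla\phi(\theta_0)$, $r_0=\phi(\theta_0)$
\For{$t=0$ to $T-1$}
\State $y_t=(1-\beta)x_t+\beta\theta_t-h(m_t-\rho\theta_t)$ (prediction)
\State find $x_{t+1}$ and $\lambda_t$ satisfying \eqref{test} (local solve)
\State $m_{t+1}=(1-\beta)m_t+\beta g_t$ (momentum)
\State $\theta_{t+1}=\theta_t-h(m_{t+1}-\rho\theta_t)$
\State $r_{t+1}=(1-\beta)\big(r_t+m_t\cdot(\theta_{t+1}-\theta_t)\big)+\beta\lambda_t(\theta_{t+1})$ (energy)
\EndFor
\State \textbf{return} $\theta_T$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} keeps two positions. The point $\theta_t$ integrates the momentum exactly, while $x_t$ is the point at which $\phi$ is controlled. Their difference is fed back into the prediction and decays, so the residuals $\zeta_t$ do not accumulate. The energy $r_t$ does not scale the step. It is used to certify stability and accuracy.

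The local solve depends on a radius $R>0$ with
\begin{equation}\label{radius}
\alpha LR^{q-1}\le\frac1{400}.
\end{equation}

{\bf The case $q\le1$.} Let $\lambda_t$ be the tangent plane at $y_t$, and put $x_{t+1}=y_t-\alpha(g_t-m_t)$. The scheme is then explicit.

{\bf The case $q>1$.} Let $\Phi(x)=\phi(x)-m_t\cdot x+\frac1{2\alpha}\|x-y_t\|^2$ and $z_0=y_t$. For $i=0,1,\dots$, do the following.
\begin{enumerate}[label=\arabic*.]
\item Let $\hat z_i$ minimize the degree $p$ Taylor polynomial of $\Phi$ at $z_i$ over the ball $\|x-z_i\|\le R$.
\item If $\hat z_i$ and the tangent plane of $\phi$ at $\hat z_i$ satisfy \eqref{test} with $\delta=0$, return them.
\item Otherwise let $z_{i+1}$ be the projection of $z_i$ onto the half-space $\{x:\nabla\Phi(\hat z_i)\cdot(x-\hat z_i)\le0\}$.
\end{enumerate}
For $1<q\le2$, step 1 is a trust-region Newton step. It is a single linear solve when the constraint is inactive.

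\section{Theoretical results}\label{sec:theory}

We begin with properties of Algorithm~\ref{alg} that use no quantitative smoothness, and then turn to upper and lower bounds on the cost.

\subsection{Stability and accuracy}
Write $e_t=x_t-\theta_t$ and $v_t=m_t-\rho\theta_t$. Define the energy gap and the modified energy by
\begin{align*}
\Gamma_t&=\phi(x_t)-r_t-m_t\cdot e_t,\\
H_t&=r_t-\frac\rho2\|\theta_t\|^2+\Gamma_t+\frac\eta2\|v_t\|^2+\frac{16}h\|e_t\|^2 .
\end{align*}

\begin{theorem}[Energy stability and accuracy]\label{thm:stab}
Let $f\in C^1$, let $\phi=f+\frac\rho2\|\cdot\|^2$ be convex, and let $\eta\ge2h>0$ with $\rho\eta\le1/5$. Suppose that every step of Algorithm~\ref{alg} satisfies \eqref{test}. For $T\ge1$ put $\bar G^2=\|\nabla f(\theta_0)\|^2+4T\delta/\eta$. Then:
\begin{enumerate}[label=(\roman*)]
\item $f(x_t)\le H_t$ and $H_{t+1}\le H_t-\frac h2\|v_t\|^2+\delta$;
\item $\|\theta_T-u(Th)\|\le\frac32e^{3\rho Th}\,\eta\bar G$;
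\item $\sum_{t=0}^{T-1}\|m_{t+1}-m_t\|^2\le2e^{2\rho Th}\bar G^2$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:stab}.

\begin{remark}
Let $f$ be convex and take $\rho=0$. For $q>1$ the local solve achieves $\delta=0$ for all $h$ and $\eta\ge2h$ (Lemma~\ref{lem:local}). The modified energy then decreases for every step size and dominates the true energy. Moreover, the error is at most $\frac32\eta\|\nabla f(\theta_0)\|$ for all time.
\end{remark}

\subsection{Cost of the scheme}
Part (iii) of Theorem~\ref{thm:stab} says that the predictions are accurate on average. This bounds the total work of the local solves.

\begin{theorem}[Number of evaluations]\label{thm:cost}
Let Assumption~\ref{asp} hold and let $0<\eps\le1$. Set
\begin{gather*}
\rho=\frac1\tau,\qquad \eta=\frac{\eps\tau}{31},\qquad
T=\left\lceil\max\left\{\frac{2\tau}{\eta},\Big(\frac{400N\tau}{\eta}\Big)^{\frac2{3q+1}}\right\}\right\rceil,\\
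h=\frac\tau T,\qquad R=\frac{hG}{\sqrt T}.
\end{gather*}
With the local solves of Section~\ref{sec:alg}, Algorithm~\ref{alg} achieves $\|\theta_T-u(\tau)\|\le\eps G\tau$. It makes at most $T+1$ evaluations if $q\le1$ and at most $320T$ if $q>1$. In both cases this is at most $C\big((N/\eps)^{2/(3q+1)}+1/\eps\big)$.
\end{theorem}

The proof is given in Appendix~\ref{app:cost}.

\subsection{Lower bounds and optimality}
The next theorem shows that the first term in Theorem~\ref{thm:cost} cannot be improved.

\begin{theorem}[Lower bound in the stiff range]\label{thm:stiff}
For each $q>0$ there are $\eps_0,c,C>0$ with the following property. Let $N\ge1$, $0<\eps\le\eps_0$ and $(N/\eps)^{2/(3q+1)}\ge C/\eps$, and let $n$ be large enough in terms of $q,N,\eps$. For every randomized algorithm that makes at most $c(N/\eps)^{2/(3q+1)}$ local queries, there is a convex $f$ on $\R^n$ satisfying Assumption~\ref{asp} on which its error exceeds $\eps G\tau$ with probability at least $3/4$.
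\end{theorem}

The second lower bound also allows \emph{proximal queries}. Such a query takes $y$ and $\lambda>0$ and returns the exact solution $x$ of $x+\lambda\nabla f(x)=y$.

\begin{theorem}[Order barrier]\label{thm:barrier}
Let $q>0$, $N\ge1$ and $K\ge1$. For every deterministic algorithm that makes at most $K$ local or proximal queries, there is a convex $f$ on $\R^2$ satisfying Assumption~\ref{asp} on which its error is at least
\[
c\,G\tau\min\{K^{-1},NK^{-q}\}.
\]
\end{theorem}

These two theorems are proved in Appendices~\ref{app:stiff} and~\ref{app:barrier}. Together with Theorem~\ref{thm:cost}, and a Taylor method for very small $\eps$, they give our main result.

\begin{theorem}[Complexity of gradient flows]\label{thm:comp}
For each $q>0$ there is $\eps_0>0$ such that, for all $N\ge1$ and $0<\eps\le\eps_0$,
\begin{equation}\label{main}
\Comp_q(N,\eps)\asymp\Big(\frac N\eps\Big)^{\frac2{3q+1}}+\min\Big\{\frac1\eps,\Big(\frac N\eps\Big)^{\frac1q}\Big\}.
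\end{equation}
The same holds if $f$ is required to be convex.
\end{theorem}

The proof is given in Appendix~\ref{app:comp}.

\begin{remark}
(i) Algorithm~\ref{alg} is optimal up to constants for $q\le1$, and for $q>1$ whenever $\eps\ge N^{-1/(q-1)}$.

(ii) For $q>1$ the complexity is of order $1/\eps$ throughout the range $N^{-1/(q-1)}\le\eps\le N^{-2/(3q-1)}$. In this range, order reduction belongs to the problem class and cannot be removed by a better deterministic scheme.

(iii) For fixed $N$ and $\eps\to0$, the best deterministic order of convergence is $(3q+1)/2$ for $q\le1/3$, is $1$ for $1/3\le q\le1$, and is $q$ for $q\ge1$. So an explicit scheme can be first-order accurate on this class exactly when the H\"older order of the gradient is at least $1/3$.

(iv) With $D=G\tau$ and $\Delta=\eps G^2\tau$, the first term of \eqref{main} equals $(LD^{q+1}/\Delta)^{2/(3q+1)}$. For $q\le1$ and for integer $q$, this is the known cost of minimizing a convex function to accuracy $\Delta$ from distance $D$ \cite{NY83,N15,ASS19,KG22,CHJJS22}. In the stiff range, following the trajectory therefore costs the same as this minimization problem.
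\end{remark}

\section{Discussion}\label{sec:disc}

Unconditional energy stability does not give unconditional accuracy. In the stiff range and in high dimension, a scheme based on local information can advance on average by at most $C\tau(\eps/N)^{2/(3q+1)}$ per evaluation. Momentum reaches this limit when it is paired with an energy that averages tangent planes.

Our results have several restrictions. We count evaluations and do not count the cost of minimizing or integrating Taylor models, which can be substantial for $q>2$. The parameters in Theorem~\ref{thm:cost} use $q$ and $L$. The matching bounds require negative curvature at most $1/\tau$; for larger negative curvature, Theorem~\ref{thm:stab} carries an exponential factor that we have not optimized. We have not determined the randomized complexity outside the stiff range, and we have not treated noisy gradients. We report no numerical experiments.

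\appendix

\section{Auxiliary lemmas and notation}\label{app:aux}

We use the following standard facts \cite{B73}. If $f\in C^1$ and $f+\frac\rho2\|\cdot\|^2$ is convex, then \eqref{flow} has a unique global solution, and $\|\dot u(s)\|\le e^{\rho s}\|\nabla f(\theta_0)\|$. If $f$ is convex with a minimizer $\theta^*$, then $\|u(s)-\theta^*\|$ is nonincreasing and
\begin{equation}\label{rate}
f(u(s))-f(\theta^*)\le\frac{\|\theta_0-\theta^*\|^2}{2s}.
\end{equation}
Under Assumption~\ref{asp}, the degree $p$ Taylor polynomial $f_z$ of $f$ at $z$ satisfies
\begin{equation}\label{taylor}
\|\nabla f(x)-\nabla f_z(x)\|\le L\|x-z\|^q .
\end{equation}
Finally, let $\phi$ be convex and let $\ell\le\phi$ be affine with slope $m$. Then for all $x,w$,
\begin{equation}\label{mono}
(m-\nabla\phi(w))\cdot(x-w)\ge\ell(x)-\ell(w)+\phi(w)-\phi(x)\ge-(\phi-\ell)(x).
\end{equation}

The first lemma is the argument of \cite{NSV00}, applied to convex splitting.

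\begin{lemma}\label{lem:euler}
Let $\phi=f+\frac\rho2\|\cdot\|^2$ be convex and $C^1$. Define $w_0=\theta_0$ and
\[
w_{t+1}=(1+\rho h)w_t-h\nabla\phi(w_{t+1}).
\]
Then $\|w_T-u(Th)\|\le e^{3\rho Th}h\|\nabla f(\theta_0)\|$.
\end{lemma}

\begin{proof}
Put $a_t=\nabla f(w_t)$, $b_t=(w_t-w_{t+1})/h$ and $\hat G=e^{\rho Th}\|a_0\|$. Then
\[
a_{t+1}=(1+\rho h)b_t,\qquad \nabla\phi(w_t)-\nabla\phi(w_{t+1})=a_t-b_t .
\]
Let $\ell$ be the tangent plane of $\phi$ at $w_{t+1}$, and let $B_t=(\phi-\ell)(w_t)$. By convexity,
\[
0\le B_t\le h(a_t-b_t)\cdot b_t\le\frac h2\big(\|a_t\|^2-\|b_t\|^2\big).
\]
With $\omega=(1+\rho h)^2$ this gives $\|b_t\|^2\le\|a_t\|^2\le\omega^t\|a_0\|^2$. It follows that
\[
\sum_{t<T}\big(\|a_t\|^2-\|b_t\|^2\big)\le\|a_0\|^2+(\omega-1)\sum_{t<T}\|b_t\|^2\le\omega^T\|a_0\|^2\le\hat G^2 .
\]
Let $w(s)$ be the piecewise linear interpolant. On the $t$-th interval, $(\phi-\ell)(w(s))\le B_t$ and $\|w(s)-w_t\|\le h\hat G$. So \eqref{mono} yields
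\[
\frac d{ds}\|w-u\|^2\le2B_t+2\rho(w_t-u)\cdot(w-u)\le2B_t+3\rho\|w-u\|^2+\rho h^2\hat G^2 .
\]
Gr\"onwall's inequality gives $\|w_T-u(Th)\|^2\le e^{3\rho Th}(1+\rho Th)h^2\hat G^2$, which implies the claim.
\end{proof}

\begin{lemma}\label{lem:local}
Suppose that $f$ satisfies the smoothness condition of Assumption~\ref{asp}, $\phi$ is convex, $\rho\eta\le1/5$, and \eqref{radius} holds.
\begin{enumerate}[label=(\roman*)]
\item If $q\le1$, the local solve makes one evaluation and satisfies \eqref{test} with $\delta=R^2/(400\alpha)$.
\item If $q>1$, the local solve satisfies \eqref{test} with $\delta=0$ after at most $2+21h^2\|m_{t+1}-m_t\|^2/R^2$ evaluations.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Here $\zeta_t=0$. Let $d=\|x_{t+1}-y_t\|=\alpha\|g_t-m_t\|$. Since $d^{1+q}\le R^{q-1}(d^2+R^2)$ and $\rho\alpha\le1/20$,
\[
A_t\le Ld^{1+q}+\frac\rho2d^2\le\Big(\frac1{400}+\frac1{40}\Big)\frac{d^2}\alpha+\frac{R^2}{400\alpha}\le\frac{d^2}{32\alpha}+\delta .
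\]

(ii) The function $\Phi$ is $\alpha^{-1}$-strongly convex; let $x^*$ be its minimizer. For the candidate $\hat z_i$ we have $A_t=0$, $\zeta_t=\alpha\nabla\Phi(\hat z_i)$ and $\|\hat z_i-x^*\|\le\|\zeta_t\|$. Since $\alpha\|g_t-m_t\|\ge\|\hat z_i-y_t\|-\|\zeta_t\|$, the test holds whenever
\begin{equation}\label{suff}
\|\zeta_t\|\le0.03\,\|\hat z_i-y_t\| .
\end{equation}
Put $\kappa=1/400$. Since $p\ge2$, the bound \eqref{taylor} also holds for $\Phi$. Combining it with the optimality condition on the ball gives
\[
\alpha\nabla\Phi(\hat z_i)=\gamma_i(z_i-\hat z_i)+\xi_i,\qquad \|\xi_i\|\le\kappa\|z_i-\hat z_i\|,
\]
where $\gamma_i\ge0$, and $\gamma_i=0$ unless $\|z_i-\hat z_i\|=R$.

Suppose that $\gamma_i>2\kappa$. Then
\[
\alpha\nabla\Phi(\hat z_i)\cdot(z_i-\hat z_i)\ge\tfrac12\gamma_iR^2,\qquad
\alpha\|\nabla\Phi(\hat z_i)\|\le\tfrac32\gamma_iR .
\]
So $z_i$ is at distance at least $R/3$ from the half-space in step 3. That half-space contains $x^*$, and therefore
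\begin{equation}\label{fejer}
\|z_{i+1}-x^*\|^2\le\|z_i-x^*\|^2-R^2/9 .
\end{equation}

Suppose instead that $\gamma_i\le2\kappa$. Then $\|\zeta_t\|\le3\kappa\|z_i-\hat z_i\|$, which gives \eqref{suff} if $i=0$. If $i\ge1$, iteration $0$ has failed, so $\gamma_0>2\kappa$ and $\|y_t-x^*\|\ge R/3$. Hence $\|\hat z_i-y_t\|\ge R/3-3\kappa R\ge R/4$, and \eqref{suff} holds again because $12\kappa=0.03$.

Thus every failed iteration satisfies \eqref{fejer}, and there are at most $9\|y_t-x^*\|^2/R^2$ of them. For the accepted point,
\[
\|y_t-x^*\|\le\alpha\|g_t-m_t\|+2\|\zeta_t\|\le\tfrac{17}{16}h\|m_{t+1}-m_t\| .
\]
Each iteration makes two evaluations, and $18(17/16)^2<21$.
\end{proof}

For the lower bounds we take $G=\tau=1$, $L=N$ and $\theta_0=0$, and we fix three $C^\infty$ functions of one variable.
\begin{itemize}
\item A convex ramp $\psi$, with $\psi(x)=0$ for $x\le-1/8$ and $\psi(x)=x$ for $x\ge1/8$. It satisfies $0\le\psi'\le1$ and $x_+\le\psi(x)\le x_++1/8$.
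\item A cutoff $\vartheta:\R\to[0,1]$, compactly supported in $(-\frac12,\frac12)$ and equal to $1$ on $[-\frac14,\frac14]$. It satisfies $1\le\|\vartheta'\|_\infty\le\|\vartheta''\|_\infty$.
\item A convex function $\Omega$, equal to $x^2/2$ for $|x|\le2$ and affine on each component of $\{|x|\ge3\}$.
\end{itemize}
Put $\smax(a,b)=a+\psi(b-a)$. This function is convex and nondecreasing in both arguments. It commutes with adding a constant to both arguments, and it equals $\max\{a,b\}$ when $|a-b|\ge1/8$.

Let $Q(x)=-x+\kappa\Omega(x)$. We choose $\kappa=\kappa(q)\in(0,\frac14]$ so small that both $Q(x)$ and $Q(x)+\kappa\Omega(z)$ satisfy the smoothness condition with constant $1/2$. Given an integer $M\ge1$, put
\[
w=\frac1{2M},\qquad I_j=((j-1)w,jw),\qquad \vartheta_j(x)=\vartheta\big(x/w-j+\tfrac12\big),\qquad j\in[M].
\]
We call $I_j$ the $j$-th window. The function $\vartheta_j$ equals $1$ on an interval of length $w/2$.

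\section{Proof of Theorem \ref{thm:stab}}\label{app:stab}

Let $\ell_t(x)=r_t+m_t\cdot(x-\theta_t)$. The updates of $m$ and $r$ say that $\ell_{t+1}=(1-\beta)\ell_t+\beta\lambda_t$. Hence $\ell_t\le\phi$ and $\Gamma_t=(\phi-\ell_t)(x_t)\ge0$.

Fix $t$, and put $\Delta=m_{t+1}-m_t=\beta(g_t-m_t)$, $\bar v=v_t+\Delta$ and $\omega=(1+\rho h)^2$. The algorithm gives
\begin{equation}\label{updates}
\theta_{t+1}=\theta_t-h\bar v,\qquad v_{t+1}=(1+\rho h)\bar v,\qquad e_{t+1}=(1-\beta)e_t+\zeta_t .
\end{equation}
In this notation the test \eqref{test} reads
\[
\|\zeta_t\|\le\frac{\beta\eta}{32}\|\Delta\|,\qquad A_t\le\frac\eta{32}\|\Delta\|^2+\delta .
\]

\emph{Step 1: a one-step inequality.}
Since $\phi(x_t)\ge\lambda_t(x_t)$,
\begin{equation}\label{P}
\phi(x_{t+1})-\phi(x_t)-m_t\cdot(x_{t+1}-x_t)\le P:=A_t+\beta^{-1}\Delta\cdot(x_{t+1}-x_t).
\end{equation}
By \eqref{updates}, $x_{t+1}-x_t=-h\bar v-\beta e_t+\zeta_t$. We use the identity $2\Delta\cdot\bar v=\|\bar v\|^2-\|v_t\|^2+\|\Delta\|^2$ and the inequality
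\begin{equation}\label{young}
\|\Delta\|\|e_t\|\le\frac\eta{32}\|\Delta\|^2+\frac8\eta\|e_t\|^2 .
\end{equation}
They give
\[
P\le\frac\eta2\big(\|v_t\|^2-\|\bar v\|^2\big)-\frac{13}{32}\eta\|\Delta\|^2+\frac8\eta\|e_t\|^2+\delta .
\]
By convexity of the squared norm,
\begin{equation}\label{erec}
\|e_{t+1}\|^2\le(1-\beta)\|e_t\|^2+\frac{\beta\eta^2}{1024}\|\Delta\|^2 .
\end{equation}
Multiplying \eqref{erec} by $16/h$ and adding it to the bound on $P$, we obtain
\begin{multline}\label{key}
P+\frac\eta2\big(\|\bar v\|^2-\|v_t\|^2\big)+\frac{16}h\big(\|e_{t+1}\|^2-\|e_t\|^2\big)\\
\le-\frac{25}{64}\eta\|\Delta\|^2-\frac8\eta\|e_t\|^2+\delta .
\end{multline}

\emph{Step 2: proof of (i).}
We have $H_t=U_t+\frac\eta2\|v_t\|^2+\frac{16}h\|e_t\|^2$, where
\[
U_t=\phi(x_t)-m_t\cdot e_t-\frac\rho2\|\theta_t\|^2=f(x_t)-v_t\cdot e_t+\frac\rho2\|e_t\|^2 .
\]
Since $v_t\cdot e_t\le\frac\eta2\|v_t\|^2+\frac1{2\eta}\|e_t\|^2$, it follows that $H_t\ge f(x_t)$. By \eqref{updates} and \eqref{P},
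\[
U_{t+1}-U_t\le P-h\,v_t\cdot\bar v-\Delta\cdot e_{t+1}.
\]
Since $h\le\eta/2$, and by \eqref{young}, the last two terms satisfy
\begin{align*}
-h\,v_t\cdot\bar v&\le-\frac h2\big(\|v_t\|^2+\|\bar v\|^2\big)+\frac\eta4\|\Delta\|^2,\\
-\Delta\cdot e_{t+1}&\le\|\Delta\|\|e_t\|+\frac\eta{64}\|\Delta\|^2\le\frac{3\eta}{64}\|\Delta\|^2+\frac8\eta\|e_t\|^2 .
\end{align*}
Also $\eta(\omega-1)\le h$, because $\rho\eta\le1/5$. Hence $\frac\eta2(\|v_{t+1}\|^2-\|\bar v\|^2)\le\frac h2\|\bar v\|^2$. Adding these bounds to \eqref{key} proves (i), since $\frac14+\frac3{64}<\frac{25}{64}$.

\emph{Step 3: dissipation of the gap.}
By \eqref{P}, $\Gamma_{t+1}\le(1-\beta)(\Gamma_t+P)+\beta A_t$. Since $\beta\le1/2$ and $\Gamma_{t+1},A_t\ge0$, this implies
\[
(1+\beta)\Gamma_{t+1}\le\Gamma_t+P+A_t .
\]
Let $E_t=\Gamma_t+\frac\eta2\|v_t\|^2+\frac{16}h\|e_t\|^2$. Using \eqref{key}, the bound on $A_t$, and $\|v_{t+1}\|^2=\omega\|\bar v\|^2$ with $\omega\ge1$, we get
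\begin{equation}\label{E}
E_{t+1}+\beta\Gamma_{t+1}+\frac{23}{64}\eta\|\Delta\|^2+\frac8\eta\|e_t\|^2\le\omega(E_t+2\delta).
\end{equation}

\emph{Step 4: proof of (ii) and (iii).}
Let $w_t$ be as in Lemma~\ref{lem:euler}. Put $d_t=\theta_t-w_t$ and $b=h(m_{t+1}-\nabla\phi(w_{t+1}))$, so that $(1+\rho h)d_t=d_{t+1}+b$. Applying \eqref{mono} to $\ell_{t+1}$ gives $b\cdot(d_{t+1}+e_{t+1})\ge-h\Gamma_{t+1}$. Therefore
\begin{equation}\label{post}
\|d_{t+1}\|^2=\omega\|d_t\|^2-2b\cdot d_{t+1}-\|b\|^2\le\omega\|d_t\|^2+2h\Gamma_{t+1}+\|e_{t+1}\|^2 .
\end{equation}
Let $W_t=\|d_t\|^2+2\eta E_t$. We add $2\eta$ times \eqref{E} to \eqref{post} and use \eqref{erec}. This gives
\[
W_{t+1}+\tfrac12\eta^2\|m_{t+1}-m_t\|^2\le\omega(W_t+4\eta\delta).
\]
Since $W_0=\eta^2\|\nabla f(\theta_0)\|^2$, induction yields
\[
W_T+\frac{\eta^2}2\sum_{t<T}\|m_{t+1}-m_t\|^2\le e^{2\rho Th}\eta^2\bar G^2 .
\]
This proves (iii), and it shows that $\|d_T\|\le e^{\rho Th}\eta\bar G$. Lemma~\ref{lem:euler} and $h\le\eta/2$ now give (ii). \qed

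\section{Proof of Theorem \ref{thm:cost}}\label{app:cost}

The parameters satisfy $h\le\eta/2$, $\rho\eta\le1/5$ and
\[
\alpha LR^{q-1}=\frac{h^{q+1}LG^{q-1}}{\eta\,T^{(q-1)/2}}=\frac{N\tau}{\eta}\,T^{-(3q+1)/2}\le\frac1{400}.
\]
So Lemma~\ref{lem:local} applies. Since $\alpha\eta=h^2$, the slack satisfies $4T\delta/\eta\le G^2/100$. Theorem~\ref{thm:stab}(ii) then bounds the error by
\[
\tfrac32e^3\sqrt{1.01}\,\eta G\le31\eta G=\eps G\tau .
\]
If $q\le1$, there are at most $T+1$ evaluations. If $q>1$, then $\delta=0$, and by Theorem~\ref{thm:stab}(iii) the number of evaluations is at most
\[
1+2T+\frac{21T}{G^2}\sum_{t<T}\|m_{t+1}-m_t\|^2\le1+2T+42e^2T\le320T .
\]
This completes the proof. \qed

\section{Proof of Theorem \ref{thm:stiff}}\label{app:stiff}

The hard function has one coordinate that acts as a clock and $M$ blocks of $k$ hidden coordinates. Block $j$ is pushed away from zero while the clock is in window $j$. We write $Z=(z^1,\dots,z^M)\in(\R^k)^M$. In the next lemma, $\Psi_0$ describes the state in which all blocks are closed, and $\Psi_j$ the state in which block $j$ is open.

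\begin{lemma}\label{lem:blocks}
For all $k,M\ge1$ there are convex functions $\Psi_0,\dots,\Psi_M$ on $(\R^k)^M$ and $g$ on $\R^k$, with Lipschitz gradients, and a set $\mathcal K\subset\R^k$ containing $0$, such that:
\begin{enumerate}[label=(\alph*)]
\item $0\le\Psi_0\le\Psi_j\le\Psi_0+3k$.
\item Let $n_1,\dots,n_M\in\{0,\dots,k\}$. On the set where $|z^l_i|<1/4$ for all $l\in[M]$ and $i>n_l$, the function $\Psi_0$ depends on none of these coordinates, and $\Psi_j$ depends on none of them except $z^j_{n_j+1}$.
\item The gradient flow $\xi$ of $g$ from $0$ stays in $\mathcal K$. In a neighborhood of $\mathcal K^M$ we have $\Psi_0=0$ and $\Psi_j(Z)=g(z^j)$.
\item $g(z)\ge(k-i+1-z_i)_+$ for all $i\in[k]$, and $g$ vanishes at the point $z^*$ with $z^*_i=2(k-i+1)$.
\item If $q\le1$, the gradients of $\Psi_0,\dots,\Psi_M$ are bounded by $1$ and are $4$-Lipschitz. If $q>1$, these functions are smooth with bounded gradients, their derivatives of orders $2,\dots,p+1$ are bounded by $C$, and $\|\nabla(\Psi_j-\Psi_0)\|\le C\sqrt k$.
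\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The case $q>1$.} Define a closed link and an open link by
\[
\Lambda^0(a,b)=\psi\big(\psi(b-1)-a-1\big),\qquad
\Lambda^1(a,b)=\smax\big(\Lambda^0(a,b),\,1+b-a\big).
\]
Both are convex, and all their derivatives of positive order are bounded. They have three further properties.
\begin{itemize}
\item Since $\Lambda^0\ge b-a-2$, we have $0\le\Lambda^1-\Lambda^0\le3$.
\item $\Lambda^0$ does not depend on $b$ when $b\le7/8$.
\item If $a\ge-1/2$ and $b\le a+1$, then $\Lambda^0=0$ and $\Lambda^1=\psi(1+b-a)$.
\end{itemize}
With the convention $z_{k+1}=0$, let $\Psi_0=\sum_{l,i}\Lambda^0(z^l_i,z^l_{i+1})$. Obtain $\Psi_j$ by replacing $\Lambda^0$ with $\Lambda^1$ in block $j$. Let
\[
g(z)=\sum_{i=1}^k\psi(1+z_{i+1}-z_i),\qquad \mathcal K=\{z_1\ge\dots\ge z_k\ge0\}.
\]

Property (a) is immediate. For (b), the closed links with $i>n_l$ vanish, and the closed link with $i=n_l$ does not depend on its second argument. The open links with $i>n_j$ are affine, and their sum telescopes to $k-n_j-z^j_{n_j+1}$.

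For (c), let $y_i=\xi_i-\xi_{i+1}$, $\pi_i=\psi'(1-y_i)$ and $\pi_0=0$. Then $\dot y_i=2\pi_i-\pi_{i-1}-\pi_{i+1}$ for $i<k$, and $\dot y_k=\pi_k-\pi_{k-1}$. Whenever $y_i\le7/8$ we have $\pi_i=1$, and hence $\dot y_i\ge0$. So every $y_i$ stays nonnegative. The rest of (c) follows from the third property of the links.

For (d), bound the terms of $g$ with index at least $i$ by $\psi(x)\ge x$, bound the others by $\psi\ge0$, and telescope. At $z^*$ every argument of $\psi$ equals $-1$.

For (e), a derivative of order $r\ge2$ in a direction $Y$ is at most
\[
C\sum_{l,i}\big(|y^l_i|+|y^l_{i+1}|\big)^r\le C\|Y\|^r .
\]
The gradient of $\Psi_j-\Psi_0$ has at most $k$ nonzero entries, each bounded by $C$.

\emph{The case $q\le1$.} For a vector $a$ of any length, let
\[
S(a)=\max\Big\{\pi\cdot a-\tfrac18\|\pi\|^2:\ \pi\ge0,\ \sum_i\pi_i\le1\Big\}.
\]
This function is convex and nondecreasing, and it is $1$-Lipschitz in the maximum norm. It satisfies $S(a)\ge(a_i-1/8)_+$ and vanishes for $a\le0$. Its gradient is the maximizer $\pi$, and is $4$-Lipschitz. The optimality conditions give $\pi_i=4(a_i-\gamma)_+$ for some $\gamma\ge\max\{0,\max_la_l-1/4\}$. So $\partial_iS=0$ if $a_i\le0$ or $a_i\le\max_la_l-1/4$.

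Let $\Psi_0$ be $S$ applied to the $Mk$ entries $-1-z^l_i$. Obtain $\Psi_j$ by replacing the entries of block $j$ with $k-i+2-z^j_i$. Let $g(z)=S((k-i+2-z_i)_i)$, and let $\mathcal K$ be the nonnegative orthant. Then (a), (d) and (e) follow from the properties of $S$. For (c), the flow $\xi$ is nondecreasing in each coordinate, and near $\mathcal K^M$ all entries of closed blocks are negative. For (b), the entries in question in the closed blocks are negative. In block $j$, the entries with $i\ge n_j+2$ are at least $1/2$ below the entry with $i=n_j+1$.
\end{proof}

\emph{Step 1: the hard function.}
Put $J=Mk$ and $\chi_j=5\vartheta_j-4$, and define
\[
F(x,Z)=\Psi_0(Z)+\sum_{j=1}^Mk\,\psi\Big(\chi_j(x)+\frac{\Psi_j(Z)-\Psi_0(Z)}k\Big).
\]
By (a), the $j$-th summand vanishes for all $Z$ when $x$ is outside the support of $\vartheta_j$. Set
\[
a=\frac{\kappa w^2}{5k\|\vartheta''\|_\infty},\qquad b=\frac{\sqrt{aw}}{4k}.
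\]
Let $\Lambda$ be the larger of $1$ and the Lipschitz constant of $(x',Z)\mapsto F(bx',Z)$. Put $R_0=\max\{\Lambda,5k\sqrt J\}$ and $\lambda=\Lambda R_0$. For a $J\times(n-1)$ matrix $V$ with orthonormal rows, define on $\R\times\R^{n-1}$
\[
f_V(x,z)=Q(x)+a\lambda\smax\left(\frac{F(x,Vz/b)}\lambda,\ 2\sqrt{1+\frac{\|z\|^2}{b^2R_0^2}}-4\right).
\]
We have $0\le F(x,Z)\le\Lambda\|Z\|+4k$. It follows that $f_V=Q+aF$ for $\|z\|\le bR_0$, and that $f_V$ does not depend on $V$ for $\|z\|\ge6bR_0$. The second statement remains true if some rows of $V$ are replaced by zero.

For $x\in I_j$,
\[
Q+aF=ak\smax\Big(\frac Q{ak}+\frac{\Psi_0}k,\ \frac Q{ak}+\chi_j+\frac{\Psi_j}k\Big).
\]
Both arguments are convex there, because $Q''=\kappa\ge ak|\chi_j''|$. Near any other $x$ we have $F=\Psi_0$. So $Q+aF$ is locally convex, and hence convex. Moving $Q$ inside the outer $\smax$ shows that $f_V$ is convex too. Also $\|\nabla f_V(0)\|=1$.

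\emph{Step 2: smoothness.}
We use the following consequence of the chain rule. Let $\mu\ge1$. Suppose that $\|\nabla\Theta\|\le C\sqrt\mu$ and that the derivatives of $\Theta$ of orders $2,\dots,p+1$ are bounded by $C$. Then the derivatives of $\mu\psi(\Theta/\mu)$ of those orders are bounded by a constant. Indeed, a term with $r\ge2$ factors of derivatives of $\Theta$ is at most $C\mu^{1-r}\mu^{r/2}\le C$. The term with one factor involves only a derivative of order at least two. For $q\le1$, a bound on the second derivative here means a bound on the Lipschitz constant of the gradient.

Work in the variables $(x,z)/b$. Since $kb/w\le1$, the derivatives of $k\chi_j$ of orders $1,\dots,p+1$ are bounded by $C$. We apply the observation with $\mu=k$ to each summand of $F$, using (e). The supports of these summands are disjoint, so the same bounds hold for $F$.

We apply it again with $\mu=\lambda$ to the outer $\smax$. This is possible because $\lambda\ge\Lambda^2$, and because $\lambda$ times the second argument has $r$-th derivative at most $C\Lambda R_0^{1-r}$. Hence the derivatives of $(f_V-Q)/a$ of orders $2,\dots,p+1$ are bounded by $C$. For $q\le1$ its gradient is bounded by $C$ as well, since then $\Lambda\le C$.

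In all cases the $p$-th derivative is bounded and Lipschitz, and so it is $\nu$-H\"older with constant $C$. We now return to the original variables. Since $a\asymp w^2/k$ and $b\asymp(w/k)^{3/2}$, the function $f_V$ satisfies the smoothness condition with constant
\begin{equation}\label{holder}
\frac12+\frac{Ca}{b^{q+1}}\le\frac12+\frac{C_1}MJ^{(3q+1)/2}.
\end{equation}

\emph{Step 3: the trajectory.}
By (d), $\|z^*\|^2\le4k^3$ and $\|\xi\|\le2\|z^*\|$. So any $Z$ whose blocks lie on the curve $\xi$ has $\|Z\|\le4k\sqrt J<R_0$. By (c) and uniqueness, the gradient flow of $f_V$ from $0$ is therefore given by $z=bV^\top Z$ and $z^j=\xi(T_j)$, where $T_j(0)=0$ and
\[
\dot T_j=\frac a{b^2}\,\psi'\Big(\chi_j(x)+\frac{g(z^j)}k\Big),\qquad
\dot x=1-\kappa x-a\,\partial_xF .
\]
The speed of the flow is at most $1$, and $a|\partial_xF|\le\kappa w$. So $\frac12\le\dot x\le1$ on the time interval $[0,1]$. Hence $x$ crosses every window, and for each $j$ it spends time at least $w/2$ in $\{\chi_j=1\}$. This gives
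\[
T_j(1)\ge\frac{aw}{2b^2}=8k^2 .
\]
By \eqref{rate}, $g(z^j)\le k/4$ at time $1$. By (d), it follows that $z^j_i\ge k/4$ for $i\le\lceil k/2\rceil$. Thus at least $J/2$ coordinates of $Z$ are at least $k/4$ at time $1$.

\emph{Step 4: a query reveals at most one direction.}
Choose $V$ uniformly at random. Fix the random seed of an algorithm that makes $K\le J/4$ queries, and consider the following simulated run. Start with counters $n_1=\dots=n_M=0$. When a query $(x,z)$ has $x\in I_j$ and $n_j<k$, increase $n_j$ by one and reveal the row of $V$ with index $(j,n_j)$. Answer each query using $f_{V'}$, where $V'$ is $V$ with its unrevealed rows set to zero.

Each query, and also the output, is determined by the rows revealed before it. The query in turn determines which row is revealed next. By induction, given the revealed rows, the remaining rows form a uniformly random orthonormal family in their orthogonal complement. Suppose that a query or the output has $\|z\|\le7bR_0$, and let $v$ be a row not revealed before it. By Chebyshev's inequality, the conditional probability that $|v\cdot z|\ge b/8$ is at most
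\[
\frac{64\cdot49R_0^2}{n-1-J}.
\]
There are at most $(K+1)J$ such events. For $n$ large, with probability at least $3/4$ none of them occurs.

Assume that none occurs. Then $f_{V'}=f_V$ near every query. For $\|z\|>7bR_0$ this was shown in Step 1. For $\|z\|\le7bR_0$ it follows from (b), because near $x$ only the summand of $F$ whose window contains $x$ can be nonzero. So the simulated run is the true run on $f_V$.

At least $J/4$ of the large coordinates from Step 3 are never revealed. If the output has $\|z\|\le7bR_0$, it misses each of them by at least $b(k/4-1/8)\ge bk/8$. Its error is then at least
\[
\frac{bk}8\sqrt{\frac J4}=\frac1{64}\sqrt{\frac{ak}2}=:\frac{c_1}M .
\]
If the output has $\|z\|>7bR_0$, its error is at least $6bR_0$, which is larger. Averaging over the seed, we find a fixed $V$ for which the error is at least $c_1/M$ with probability at least $3/4$.

\emph{Step 5: choice of parameters.}
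Let $\eps_0=c_1/2$ and $M=\lfloor c_1/(2\eps)\rfloor$. Then $M\asymp1/\eps$ and $c_1/M>\eps$. Put
\[
J^*=\Big(\frac{NM}{2C_1}\Big)^{2/(3q+1)}\asymp\Big(\frac N\eps\Big)^{2/(3q+1)}.
\]
If the constant $C$ in the theorem is large enough, then $J^*\ge M$. Take $k=\lfloor J^*/M\rfloor$, so that $J^*/2\le J\le J^*$. Since $N\ge1$, the constant in \eqref{holder} is at most $N$. Step 4 applies to every algorithm that makes at most $J^*/8$ queries. \qed

\section{Proof of Theorem \ref{thm:barrier}}\label{app:barrier}

Let $M=2K$, and run the algorithm on $f_0(x,z)=Q(x)+\kappa\Omega(z)$, where $(x,z)\in\R^2$. Mark the point of each local query and the answer to each proximal query. There is a set $\mathcal J$ of $K$ windows that contain the first coordinate of no marked point. Define
\[
f_\pm(x,z)=f_0(x,z)\mp\gamma z\,\vartheta(z/w)\sum_{j\in\mathcal J}\vartheta_j(x),\qquad
\gamma=c_2\min\{w,Nw^q\}.
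\]
For $r\le p+1$, the $r$-th derivative of the perturbation is at most $C\gamma w^{1-r}$. On its support, $\nabla^2f_0=\kappa I$. So for small $c_2$ both functions are convex. They also satisfy the smoothness condition with constant $\frac12+C\gamma w^{-q}\le N$, and $\|\nabla f_\pm(0)\|=1$.

Both functions agree with $f_0$ near every marked point. Local queries therefore receive the same answers. Proximal queries do too, because the proximal equation of a convex function has a unique solution. Hence the algorithm returns the same point for $f_+$ and $f_-$.

As long as $|z|\le w/4$, the flow of $f_\pm$ on $[0,1]$ satisfies
\[
\dot z=-\kappa z\pm\gamma\sum_{j\in\mathcal J}\vartheta_j(x),\qquad \frac12\le\dot x\le1,
\]
again for small $c_2$. This gives $|z|\le\gamma<w/4$, so these relations hold on all of $[0,1]$. The sum equals $1$ for a total time of at least $Kw/2=1/8$. Therefore
\[
\pm z(1)\ge e^{-\kappa}\gamma/8\ge\gamma/16 .
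\]
The error on one of the two functions is at least $\gamma/16$. Since $w=1/(4K)$, this is the claimed bound. \qed

\section{Proof of Theorem \ref{thm:comp}}\label{app:comp}

Write $K_1=(N/\eps)^{2/(3q+1)}$ and $K_2=\min\{1/\eps,(N/\eps)^{1/q}\}$.

\emph{Lower bound.}
For small $\eps_0$, Theorem~\ref{thm:barrier} gives $\Comp_q\ge cK_2$. If $K_1\ge C/\eps$, then Theorem~\ref{thm:stiff} gives $\Comp_q\ge cK_1$. Otherwise $K_1\le CK_2$, because $K_1\le(N/\eps)^{1/q}$ always holds. In both cases $\Comp_q\ge c(K_1+K_2)$, and only convex functions were used.

\emph{Upper bound.}
Let $T=\lceil5(3N/\eps)^{1/q}\rceil$. If $T>1/\eps$, then $1/\eps\le CK_2$, and Theorem~\ref{thm:cost} gives the claim.

Now suppose that $T\le1/\eps$, so that $T\le CK_2$, and put $h=\tau/T$. Define a continuous curve $y$ with $y(0)=\theta_0$ as follows. On $[th,(t+1)h]$, let $y$ follow the gradient flow of the degree $p$ Taylor polynomial of $f$ at $y(th)$. This uses $T$ evaluations.

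Let $d=\|y-u\|$. As long as $d\le hG$, the speed bound $\|\dot u\|\le eG$ gives
\[
\|y(s)-y(th)\|\le(2+e)hG\le5hG
\]
on the $t$-th interval. By \eqref{taylor} and semiconvexity,
\[
\frac12\frac d{ds}d^2\le\frac{d^2}\tau+L(5hG)^q\,d .
\]
It follows that
\[
d\le e\tau L(5hG)^q=e\,5^qNT^{-q}G\tau<\eps G\tau\le hG .
\]
By continuity, the curve exists and satisfies this bound on all of $[0,\tau]$. Hence $\Comp_q\le T\le CK_2$, which completes the proof. \qed

\end{document}
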